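\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lma}{Lemma}
\newtheorem{obs}[lma]{Observation}
\newtheorem{crly}[thm]{Corollary}
\newtheorem*{ntn}{Notation}

\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dep}{\operatorname{dep}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{On the Size and Strength of Relaxations of the Mixing Set with a Random Knapsack Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
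Each row of a chance constraint with a finitely distributed right-hand side gives a mixing set with a knapsack constraint. For $n$ equally likely scenarios, its convex hull has an extended formulation of polynomial size. For general probabilities, Abdi and Fukasawa set the knapsack polytope aside and studied the remaining inequalities. We ask how large a formulation must be to imply these inequalities within a factor $\gamma$ when the whole knapsack polytope is given for free. We take a fixed risk level, right-hand sides whose spacings have bounded ratio, and scenario weights drawn independently and uniformly from subintervals of $[1,2]$ of any fixed length. With high probability, the least size of a linear or semidefinite formulation is $\exp\big((n/\gamma)(\log 2\gamma)^{\pm O(1)}\big)$, up to constant factors in the exponent, for all $1\le\gamma\le n^{1/3}$. The lower bound holds for $\gamma$ up to order $n/\log^2 n$. In this model, therefore, every constant factor needs size $2^{\Theta(n)}$, and polynomial size leaves a factor $\Omega(n/\log^2 n)$, while the strengthened big-$M$ inequalities already achieve the factor $n$.
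\end{abstract}

\section{Introduction}\label{intro}

A chance constraint asks that a system of inequalities with a random right-hand side hold with probability at least $1-\epsilon$. When there are $n$ scenarios, the usual mixed-integer reformulation has one binary variable $z_j$ per scenario, and $z_j=1$ permits scenario $j$ to be violated. Much of the polyhedral work on this reformulation treats one row of the system at a time.

Formally, let $y$ be the left-hand side of a row, and number the scenarios so that its right-hand sides satisfy $h_1\ge\cdots\ge h_n\ge0$. Let the probability of scenario $j\in[n]:=\{1,\ldots,n\}$ be proportional to a weight $a_j>0$, and put $p:=\epsilon\sum_{j\in[n]}a_j$. The objects of interest are
$$\cP:=\left\{z\in\{0,1\}^n: a^Tz\le p\right\},\qquad
\cQ:=\left\{(y,z)\in\R_+\times\cP: y+h_jz_j\ge h_j~~\forall j\in[n]\right\}.$$

Without the knapsack constraint, the star inequalities describe the convex hull \cite{atamturk,gunluk}. For equal probabilities, Luedtke et al.\ \cite{luedtke} separate over $\conv(\cQ)$ in polynomial time, and K\"u\c{c}\"ukyavuz \cite{kucukyavuz} gives a compact extended formulation. For general probabilities, $\conv(\cQ)$ projects onto the knapsack polytope $\conv(\cP)$, which is difficult in its own right. Abdi and Fukasawa \cite{abdi} therefore concentrated on the inequalities with a nonzero coefficient on $y$. They characterized these through a coefficient polyhedron, found a class of facets, and gave a separation heuristic based on a compact linear program. Larger classes were found by Zhao et al.\ \cite{zhao} and by Davarnia and Rahimian \cite{davarnia}.

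This approach raises a basic question. Once $\conv(\cP)$ is granted, is the general case as tractable as the equal probabilities case, at least approximately and for typical probabilities? The known lower bounds for knapsack polytopes \cite{avis1,pokutta}, recently improved to $2^{\Omega(n)}$ by Pelleriti and Pokutta \cite{pelleriti}, do not answer it. They use specially constructed weights, and they concern exactly the part of $\conv(\cQ)$ that is granted. \\

\noindent Outline of Our Work

\noindent We show that the answer is no. For randomly perturbed weights of bounded ratio and evenly spread right-hand sides, we determine the logarithm of the size needed for a factor $\gamma\le n^{1/3}$, to within a factor $O(\log^3 2\gamma)$. In Sect.~\ref{gapsec}, we define the model and state this result. In Sect.~\ref{roundsec}, we prove that, with high probability, $\conv(\cP)$ contains every sufficiently fractional point that satisfies the knapsack constraint with an exponentially small margin. In Sect.~\ref{uppersec}, we use this to analyse an explicit linear relaxation. In Sect.~\ref{lowersec}, we prove the lower bound for all linear and semidefinite relaxations. That proof uses a rank bound of \cite{pelleriti}, which we quote. The new task there is to find a point that survives in the relaxation, lies exactly in $\conv(\cP)$, and yet lies far below $\conv(\cQ)$.

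\section{The Gap of a Relaxation}\label{gapsec}

Let $s_k:=\sum_{j\le k}a_j$ and $\nu:=\max\{k:s_k\le p\}$. Every $v\in\cP$ has a zero among its first $\nu+1$ entries. Define its \emph{depth} by
$$\dep(v):=\nu+1-\min\{j:v_j=0\}\in\{0,\ldots,\nu\}.$$
Put $H(t):=h_{\nu+1-\lfloor t\rfloor}-h_{\nu+1}$ for $0\le t\le\nu$, and $H(t):=H(\nu)$ for $t>\nu$. Then $H$ is nonnegative and nondecreasing, and for $v\in\cP$ we have $(y,v)\in\cQ$ if and only if $y\ge h_{\nu+1}+H(\dep(v))$. Hence
$$\conv(\cQ)=\{(y,z): z\in\conv(\cP),~y\ge h_{\nu+1}+\varphi(z)\},$$
where
\begin{equation}\label{phi}
\varphi(z):=\min\left\{\E\, H(\dep(Z)): Z\text{ is a random element of }\cP\text{ with }\E Z=z\right\}.
\end{equation}

A \emph{relaxation of size $r$} is a set $\cK\supseteq\cQ$ of the form
$$\cK=\{(y,z):\exists w\text{ such that }\mathcal{M}(y,z,w)\succeq0,~\mathcal{E}(y,z,w)=0\},$$
where $\mathcal{M}$ and $\mathcal{E}$ are affine maps and $\mathcal{M}$ takes values in the real symmetric matrices of order $r$. It is \emph{linear} if $\mathcal{M}$ is diagonal, and then $r$ is the number of inequalities. A relaxation may depend on $a$, $p$ and $h$ in any way. Its \emph{gap} is the least $\gamma\ge1$ such that
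\begin{equation}\label{gap}
\varphi(z)\le\gamma\,(y-h_{\nu+1})\qquad\forall\,(y,z)\in\cK\text{ with }z\in\conv(\cP),
\end{equation}
and is infinite if there is no such $\gamma$. Only points with $z\in\conv(\cP)$ are tested, so the inequalities of the knapsack polytope cost nothing. Leaving a class of inequalities uncounted is an idea of Avis and Tiwary \cite{avis2}, and measuring strength by a worst-case ratio follows Goemans \cite{goemans}.

The coefficient polyhedron $\mathcal{G}$ of \cite{abdi} consists of all $(\alpha,\beta)$ for which $y+\alpha^Tz\ge\beta$ is valid for $\cQ$. As $\conv(\cQ)$ is a polyhedron, (\ref{gap}) holds if and only if, for all $(\alpha,\beta)\in\mathcal{G}$, the inequality
$$h_{\nu+1}+\gamma(y-h_{\nu+1})+\alpha^Tz\ge\beta$$
is valid for $\cK\cap(\R\times\conv(\cP))$. In particular, gap $1$ means that this intersection is $\conv(\cQ)$. The following is the benchmark.

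\begin{obs}\label{bigM}
If $\nu\ge1$, the strengthened big-$M$ inequalities $y+(h_j-h_{\nu+1})z_j\ge h_j$, $j\in[\nu]$, form a relaxation with gap at most $\nu$.
\end{obs}

\begin{proof}
For $v\in\cP$ we have $H(\dep(v))\le\sum_{j\le\nu}(h_j-h_{\nu+1})(1-v_j)$. By (\ref{phi}), the same affine function bounds $\varphi$ on $\conv(\cP)$. In the relaxation, each of its $\nu$ terms is at most $y-h_{\nu+1}$.
\end{proof}

From now on, fix $\epsilon\in(0,1)$ and $\sigma\in(0,1]$, and assume the following.
\begin{quote}
(A) The weights $a_1,\ldots,a_n$ are independent, and $a_j$ is uniform on an interval $I_j\subseteq[1,2]$ of length $\sigma$.
\end{quote}
The intervals are arbitrary. For instance, if they all equal $[1,1+\sigma]$, then any two scenario probabilities differ by a factor of at most $1+\sigma$. Since $s_{\nu+1}>\epsilon n$ and $s_n-s_\nu\ge(1-\epsilon)n$, all weights in $[1,2]$ satisfy
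\begin{equation}\label{nubounds}
\nu+1>\epsilon n/2\qquad\text{and}\qquad n-\nu\ge(1-\epsilon)n/2.
\end{equation}
Call $h$ \emph{$\lambda$-regular} if, after multiplication by a positive scalar, $1\le h_j-h_{j+1}\le\lambda$ for all $j<n$. Such a scaling does not affect attainable sizes or gaps.

\begin{ntn}
For $A\subseteq[n]$, we write $a(A):=\sum_{j\in A}a_j$, and $\one_A$ is the incidence vector of $A$. The slack of $z$ is $p-a^Tz$. Logarithms are natural. Positive constants $c,C$, and implied constants, depend only on $\epsilon$, $\sigma$ and, where it occurs, $\lambda$. They may differ between statements. Throughout, $n$ is sufficiently large.
\end{ntn}

The following is our main result.

\begin{thm}\label{main}
Assume \emph{(A)} and fix $\lambda\ge1$. With probability at least $1-1/n$, the following hold for every $\lambda$-regular $h$.
\begin{enumerate}
\item[(i)] For $1\le\gamma\le cn/\log^2n$, every relaxation with gap at most $\gamma$ has size at least
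$$\exp\left(\frac{c\,n}{\gamma\log 2\gamma}\right).$$
\item[(ii)] For $1\le\gamma\le n^{1/3}$, some linear relaxation with gap at most $\gamma$ has size at most
$$\exp\left(\frac{C\,n\log^2 2\gamma}{\gamma}\right).$$
\end{enumerate}
\end{thm}

Part (ii) is proved in Sect.~\ref{uppersec} and part (i) in Sect.~\ref{lowersec}. Both follow from bounds that hold for arbitrary $h$. Taking $\gamma$ constant, or a small multiple of $n/\log^2n$, gives the following.

\begin{crly}\label{poly}
Under the assumptions of Theorem \ref{main}, and with the same probability, the least size of a relaxation with gap at most any given constant is $2^{\Theta(n)}$. For each fixed $k\ge1$, every relaxation of size at most $n^k$ has gap $\Omega(n/(k\log^2n))$.
\end{crly}

Thus polynomial size improves on the guarantee of Observation \ref{bigM} by a factor of only $O(\log^2n)$. This applies to any fixed number of rounds of the Sherali--Adams or Lasserre hierarchies. It also applies to the cuts produced by the heuristic in Sect.~5 of \cite{abdi} for any polynomial number of sign patterns, because duality turns a compact separation program into a compact formulation \cite{martin}.

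\section{Fractional Points of $\conv(\cP)$}\label{roundsec}

Both bounds require a way to certify that a point lies in $\conv(\cP)$. The main result of this section is the following.

\begin{thm}\label{fractional}
Assume \emph{(A)}. There is a constant $c_0>0$ such that, for each integer $M$ with $n^{2/3}\log n\le M\le n$, the following holds with probability at least $1-2^{-c_0M}$. Every $z\in[0,1]^n$ with
$$\sum_{j\in[n]}\min\{z_j,1-z_j\}\ge5M\qquad\text{and}\qquad a^Tz\le p-2\cdot2^{-c_0M}$$
belongs to $\conv(\cP)$.
\end{thm}

For $0<\delta\le1$, call a nonempty set $A\subseteq[n]$ \emph{$\delta$-dense} if for every $\tau\in[-3,3]$ there is $A'\subseteq A$ with
$$|a(A')-a(A)/2-\tau|\le\delta.$$
That random subset sums are exponentially dense is due to Lueker \cite{lueker98}, and Lemma \ref{dense}(i) below is a variant of his theorem. Using such sums to repair a rounded solution is a standard way to bound integrality gaps of random integer programs; see \cite{lueker82}, and \cite{borst} for a Fourier-analytic treatment. Here the repair must lose nothing, it must work for all objectives, and in Theorem \ref{fractional} it must work with whichever coordinates happen to be fractional.

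\subsection{Rounding with dense sets}

\begin{lma}\label{round}
Let $a\in[1,2]^n$, and let $z\in[0,1]^n$ have slack at least $2\delta$. Suppose that $z_j=1/2$ on eight disjoint $\delta$-dense sets $A_1,\ldots,A_8$ of equal size. Then $z\in\conv(\cP)$.
\end{lma}

\begin{proof}
It suffices to find, for each $w\in\R^n$, a point $z'\in\cP$ with $w^Tz'\ge w^Tz$. Since $\cP$ is closed under changing ones to zeros, we may assume that $w\ge0$.

Let $A:=A_1\cup\cdots\cup A_8$. Let $\mu\ge0$ be a median of the ratios $w_j/a_j$, $j\in A$, with respect to the weights $a_j$, and put $\bar w:=w-\mu a$. By the choice of $\mu$, there is $v\in[-1,1]^A$ with $\sum_{j\in A}a_jv_j=0$ and $\bar w_jv_j=|\bar w_j|$ for all $j\in A$. Put $L_i:=\sum_{j\in A_i}|\bar w_j|$, and renumber so that $L_1\le\cdots\le L_8$.

Obtain $\hat z$ from $z$ by adding $v_j/6$ to each coordinate $j\in A_3\cup\cdots\cup A_8$ and a common number $t$ to each coordinate in $A_2$, where $t$ is chosen so that $a^T\hat z=a^Tz$. Then
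$$|t|\,a(A_2)\le\frac{a(A_1)+a(A_2)}{6}\le\frac{a(A_2)}2,$$
so $\hat z\in[0,1]^n$. Moreover,
$$\bar w^T\hat z-\bar w^Tz\ge\frac{L_3+\cdots+L_8}{6}-\frac{L_2}{2}\ge\frac{L_1}{2}.$$

Now maximize $\bar w^Tx$ over all $x\in[0,1]^n$ with $a^Tx=a^Tz$ and $x_j=1/2$ on $A_1$. The point $\hat z$ is feasible, and an optimal vertex has at most one fractional coordinate outside $A_1$. Round that coordinate in a direction that does not decrease the objective. The resulting point $x$ is integral outside $A_1$, and
$$|a^Tx-a^Tz|\le2,\qquad \bar w^Tx\ge\bar w^Tz+L_1/2.$$
Apply the density of $A_1$ with $\tau=a^Tz-a^Tx+\delta$, and replace the coordinates of $x$ in $A_1$ by the incidence vector of the subset obtained. This gives $z'\in\{0,1\}^n$ with $a^Tz\le a^Tz'\le a^Tz+2\delta\le p$ and $\bar w^Tz'\ge\bar w^Tz$. As $\mu\ge0$, it follows that $w^Tz'\ge w^Tz$.
\end{proof}

\subsection{Proof of Theorem \ref{fractional}}

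\begin{lma}\label{dense}
Assume \emph{(A)}. There are constants $M_0$ and $0<c_0\le1/50$ such that the following hold with $\delta:=2^{-c_0M}$.
\begin{enumerate}
\item[(i)] A fixed set of size $M\ge M_0$ is $\delta$-dense with probability at least $1-\delta$.
\item[(ii)] If $n^{2/3}\log n\le M\le n$, then with probability at least $1-\delta$ all sets of size $M$ are $\delta$-dense.
\end{enumerate}
\end{lma}

\begin{proof}
The Fourier transform of the function $\max\{0,1-|x|/\delta\}$ is
$$g(\theta):=\delta\left(\frac{\sin(\theta\delta/2)}{\theta\delta/2}\right)^2.$$
It satisfies $0\le g(\theta)\le\min\{\delta,4/(\delta\theta^2)\}$ and $\int g=2\pi$. Put $\psi_A(\theta):=\prod_{j\in A}\cos(\theta a_j/2)$. For fixed weights and a uniformly random $A'\subseteq A$, Fourier inversion gives
$$\E\max\left\{0,1-\frac{|a(A')-a(A)/2-\tau|}{\delta}\right\}=\frac1{2\pi}\int g(\theta)\psi_A(\theta)\cos(\theta\tau)\,d\theta.$$
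Let $|A|=M$ and $|\tau|\le3$. For $|\theta|\le1/3$ we have $g\ge0.99\,\delta$, $\psi_A\ge0$ and $\cos(\theta\tau)\ge1/2$. For $|\theta|\le1/(3\sqrt M)$ we also have $\psi_A\ge1-M\theta^2/2\ge17/18$. So the integral over $|\theta|\le1/3$ exceeds $\delta/(4\sqrt M)$, and $A$ is $\delta$-dense provided that
\begin{equation}\label{criterion}
\int_{|\theta|>1/3}g\,|\psi_A|\le\frac{\delta}{4\sqrt M}.
\end{equation}

\noindent (i) There is $\kappa=\kappa(\sigma)<1$ such that, for all $|\theta|>1/3$,
$$\E\cos^2(\theta a_j/2)\le\frac12+\frac12\left|\frac{\sin(\theta\sigma/2)}{\theta\sigma/2}\right|\le\kappa^2.$$
The left side of (\ref{criterion}) thus has expectation at most $2\pi\kappa^M$. By Markov's inequality, (\ref{criterion}) fails with probability at most $8\pi\sqrt M\kappa^M/\delta$. This is at most $\delta$ if $c_0$ is small and $M_0$ is large.

\medskip
\noindent (ii) Put $\ell:=\lfloor M/6\rfloor$. We prove two estimates that hold for all sets of size at least $2\ell$.

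First, let $J(D):=\int g\,\psi_D^2$. Then $J(\emptyset)=2\pi$, and $J$ does not increase when $D$ grows. Call $j\notin D$ \emph{bad} for $D$ if $J(D)>n^4\delta$ and $J(D\cup\{j\})>\frac34J(D)$. Fix $D$, condition on its weights, and suppose that $J(D)>n^4\delta$. Then $f:=g\psi_D^2/J(D)$ is an even probability density bounded by $n^{-4}$, and
$$\frac{J(D\cup\{j\})}{J(D)}=\frac{1+\hat f(a_j)}2,\qquad\text{where }\hat f(x):=\int f(\theta)\cos(\theta x)\,d\theta.$$
By Plancherel's theorem, $\int\hat f^2=2\pi\int f^2\le2\pi n^{-4}$. So the indices $j\notin D$ are bad independently, each with probability at most $8\pi/(\sigma n^4)\le n^{-3}$. Hence $D$ has $\ell$ or more bad indices with probability at most $n^{-2\ell}$. With probability at least $1-n^{-\ell}$, no set $D$ with $|D|<\ell$ has that many.

In that event, take any set of size at least $2\ell$. Starting from $D=\emptyset$, we can $\ell$ times add an element of this set that is not bad for the current $D$. At the end, $J(D)\le\max\{n^4\delta,2\pi(3/4)^\ell\}=n^4\delta$. Therefore
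\begin{equation}\label{L2}
J(D)\le n^4\delta\qquad\forall\,D\text{ with }|D|\ge2\ell.
\end{equation}

Second, put $\eta:=\sigma\ell/(150n)$. For fixed $\theta\ge1/3$,
$$\Prob\big(\dist(\theta a_j,2\pi\Z)\le2\eta\big)\le\left(\frac{\theta\sigma}{2\pi}+2\right)\frac{4\eta}{\theta\sigma}\le\frac{25\eta}\sigma.$$
This happens for $\ell$ or more indices $j\in[n]$ with probability at most $(25en\eta/(\sigma\ell))^\ell\le2^{-\ell}$. Take a union bound over a grid of spacing $\eta/2$ in $[1/3,\delta^{-3}]$, and recall that $a_j\le2$. With probability at least $1-3\delta^{-3}\eta^{-1}2^{-\ell}$, every $\theta$ in this interval has fewer than $\ell$ indices with $\dist(\theta a_j,2\pi\Z)\le\eta$. All other indices satisfy $|\cos(\theta a_j/2)|\le\cos(\eta/2)\le e^{-\eta^2/8}$. Since $\eta^2\ell=\Omega(M^3/n^2)=\Omega(\log^3n)$, we get
\begin{equation}\label{Linf}
|\psi_D(\theta)|\le e^{-\eta^2\ell/8}\le n^{-6}\qquad\text{whenever }|D|\ge2\ell\text{ and }1/3\le|\theta|\le\delta^{-3}.
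\end{equation}

As $c_0\le1/50$, the two failure probabilities sum to at most $\delta$. Now split any set $A$ of size $M$ into three parts $D_1,D_2,D_3$, each of size at least $2\ell$. By (\ref{L2}), (\ref{Linf}) and the Cauchy--Schwarz inequality,
$$\int_{|\theta|>1/3}g\,|\psi_A|\le n^{-6}\sqrt{J(D_1)J(D_2)}+\int_{|\theta|>\delta^{-3}}g\le\frac{\delta}{n^2}+8\delta^2,$$
which implies (\ref{criterion}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{fractional}]
Assume the event of Lemma \ref{dense}(ii). Take a box that contains $z$ and whose sides are each $[0,1/2]$ or $[1/2,1]$. On this box, $\sum_j\min\{x_j,1-x_j\}$ is an affine function of $x$. Consider the polytope of all points $x$ of the box at which this function and $a^Tx$ have the same values as at $z$. A vertex of this polytope has at most two coordinates outside $\{0,1/2,1\}$, so at least $10M-2\ge8M$ of its coordinates equal $1/2$. By Lemma \ref{round}, every vertex is in $\conv(\cP)$, and hence so is $z$.
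\end{proof}

\section{An Explicit Relaxation of $\conv(\cQ)$}\label{uppersec}

Let $\rho(z):=\sum_{j\le\nu}(1-z_j)$, and note that $\rho(v)\le\dep(v)$ for $v\in\cP$. Our relaxation lists the solutions with small $\rho$ and drops integrality for all others. For integers $1\le m\le R$, let $\cK(m,R):=\conv(\cK_1\cup\cK_2)$, where
\begin{align*}
\cK_1&:=\{(y,z)\in\cQ:\rho(z)<R\},\\
\cK_2&:=\{(y,z)\in\R\times[0,1]^n: a^Tz\le p,~\rho(z)\ge R,~y\ge h_{\nu+1}+H(m)\}.
\end{align*}
Then $\cQ\subseteq\cK_1\cup\cK_2$. With $\cV:=\{v\in\cP:\rho(v)<R\}$, the disjunctive formulation \cite{balas} of $\cK(m,R)$ is
\begin{gather*}
z=w+\sum_{v\in\cV}\mu_vv,\qquad y\ge h_{\nu+1}+\mu_*H(m)+\sum_{v\in\cV}\mu_vH(\dep(v)),\\
\mu\ge0,\qquad\mu_*+\sum_{v\in\cV}\mu_v=1,\qquad0\le w_j\le\mu_*~~\forall j\in[n],\\
a^Tw\le p\mu_*,\qquad\sum_{j\le\nu}(\mu_*-w_j)\ge R\mu_*.
\end{gather*}
So $\cK(m,R)$ is a linear relaxation of size at most $|\cV|+2n+4$.

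\begin{thm}\label{upper}
Assume \emph{(A)}. With probability at least $1-n^{-2}$, the following holds for every $h$ and every integer $m$ with $n^{2/3}\le m\le\nu$ and $H(m)>0$. For some $R=O(m\log(en/m))$, the relaxation $\cK(m,R)$ has size at most $\exp(Cm\log^2(en/m))$ and gap at most $2H(\nu)/H(m)$.
\end{thm}

Let us see why this implies Theorem \ref{main}(ii). Put $m:=\lceil2\lambda n/\gamma\rceil\ge n^{2/3}$. If $m\le\nu$, then $2H(\nu)/H(m)\le2\lambda n/m\le\gamma$ and $\log(en/m)\le\log2\gamma$, as required. If $m>\nu$, then $\gamma=O(1)$ by (\ref{nubounds}), and $\conv(\cQ)$ itself is a linear relaxation of size at most $2^n+1$.

\begin{proof}[Proof of Theorem \ref{upper}]
Fix $m$ with $n^{2/3}\le m\le n$. Put
$$L:=\log(en/m),\qquad M:=\lceil C_1mL\rceil,\qquad\delta:=2^{-c_0M},\qquad R:=10M+m,$$
where $C_1\ge3$ is a large constant. Since $mL$ increases with $m$, we have $M\ge n^{2/3}\log n$. If $R>\nu$, then $\cK(m,R)=\conv(\cQ)$, and its size is $\exp(O(n))=\exp(O(R))$ by (\ref{nubounds}). So only the case $R\le\nu$ needs attention, and in particular we may assume that $M\le n$.

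We begin with a count. Let $v\in\cP$ have $\rho(v)\le t$, where $1\le t\le n$. Since $p-s_\nu<2$, the vector $v$ has at most $2t+2$ ones after position $\nu$. So it lies within Hamming distance $5t$ of $\one_{[\nu]}$, and a ball of this radius has at most $(en/t)^{5t}$ points. Taking $t=R$ gives the bound on the size.

Call $v\in\cP$ \emph{shallow} if $\dep(v)\le m$. Apply the count with $t=m$ to all possible values of $\nu$. It shows that the shallow points belong to a set of at most $ne^{5mL}$ vectors that does not depend on $a$. For each fixed $v$, the slack $\sum_j(\epsilon-v_j)a_j$ has a density bounded by $1/(\sigma\min\{\epsilon,1-\epsilon\})$. Hence, if $C_1$ is large, then with probability at least $1-e^{-m}$ every shallow point has slack at least $4\delta$. Assume this event and that of Theorem \ref{fractional}. They do not involve $h$, and their failure probabilities, summed over $m$, are at most $n^{-2}$.

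We claim that
\begin{equation}\label{midpoint}
(v+z)/2\in\conv(\cP)\qquad\text{whenever $v$ is shallow and }(y,z)\in\cK_2.
\end{equation}
Indeed, the midpoint $x:=(v+z)/2$ has slack at least $2\delta$. As $v$ is integral,
$$\sum_j\min\{x_j,1-x_j\}=\frac12\sum_j|z_j-v_j|\ge\frac{\rho(z)-\rho(v)}2\ge5M.$$
So Theorem \ref{fractional} applies.

Put $\Gamma:=H(\nu)$ and $\gamma:=2\Gamma/H(m)$. Let $y\ge h_{\nu+1}+f(z)$, with $f$ affine, be valid for $\cQ$. We must show that $f(z)\le\gamma(y-h_{\nu+1})$ for all $(y,z)\in\cK(m,R)$ with $z\in\conv(\cP)$.

The affine function $\omega:=\Gamma-f$ is nonnegative on $\conv(\cP)$. Let $\omega_0$ be its minimum over the shallow points, of which $\one_{[\nu]}$ is one. Put $\eta:=1$ if $\omega_0\le\Gamma$, and $\eta:=\Gamma/\omega_0$ otherwise. The affine function $f':=\Gamma-\eta\omega$ satisfies $f'\ge f$ on $\conv(\cP)$. It therefore suffices to show that $f'(z)\le\gamma(y-h_{\nu+1})$ on $\cK_1\cup\cK_2$. There are three cases.
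\begin{enumerate}
\item[(i)] Let $(y,z)\in\cK_1$ with $z$ shallow. If $\eta=1$, then $f'(z)=f(z)\le y-h_{\nu+1}$. Otherwise $f'(z)\le\Gamma-\eta\omega_0=0$. Either bound suffices, as $y\ge h_{\nu+1}$.
\item[(ii)] Let $(y,z)\in\cK_1$ with $z$ not shallow. Then $f'(z)\le\Gamma\le\gamma H(m)\le\gamma(y-h_{\nu+1})$.
\item[(iii)] Let $(y,z)\in\cK_2$. Applying (\ref{midpoint}) to a shallow point that attains $\omega_0$ gives $\omega(z)\ge-\omega_0$. Hence $f'(z)\le\Gamma+\eta\omega_0\le2\Gamma=\gamma H(m)\le\gamma(y-h_{\nu+1})$.
\end{enumerate}
This completes the proof.
\end{proof}

\section{A Lower Bound for All Relaxations of $\conv(\cQ)$}\label{lowersec}

\begin{thm}\label{lower}
Assume \emph{(A)}. With probability at least $1-n^{-2}$, the following holds for every $h$ and every integer $N$ with $C\log n\le N\le cn$. Each relaxation of size at most $e^{cN}$ contains a point $(y^*,z^*)$ such that $z^*\in\conv(\cP)$,
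$$y^*-h_{\nu+1}\le H(CN)+\frac{CN}{n}H(\nu)\qquad\text{and}\qquad\varphi(z^*)\ge\frac{c\,H(\nu/2)}{\log(en/N)}.$$
The same conclusion holds for the instance defined by any weights $a'\in[1,2]^n$ with $\|a'-a\|_\infty\le4^{-N}$.
\end{thm}

Let us see why this implies Theorem \ref{main}(i). For $\lambda$-regular $h$, scaled as in the definition, the first bound is $O(N)$ and $H(\nu/2)=\Omega(n)$. So every relaxation of size at most $e^{cN}$ has gap $\Omega(n/(N\log(en/N)))$. Take $N:=\lfloor c'n/(\gamma\log2\gamma)\rfloor$ for a small constant $c'$. The gap is then
$$\Omega\left(\frac{\gamma}{c'\,(1+\log(1/c'))}\right),$$
which exceeds $\gamma$ if $c'$ is small enough. Finally, $N$ is in the permitted range when $\gamma$ is at most a small multiple of $n/\log^2n$.

By the last sentence of Theorem \ref{lower}, long numbers are not the cause of the difficulty. The bound of Corollary \ref{poly} for size $n^k$ survives rounding the weights to a suitable number $O(k\log n)$ of binary digits.

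The proof has two stages. We first show that a small relaxation contains a false point with a low value of $y$ and almost no slack. This point need not lie over $\conv(\cP)$. We then move it in $q=\Theta(n/N)$ directions with disjoint supports, each of which brings it into $\conv(\cP)$, and take the average. The relaxation can reach this average by making all the moves together with probability $1/q$. In contrast, a true mixture of solutions must have large depth with probability $\Omega(1/\log(en/N))$.

\subsection{Bounded independence}

The \emph{psd rank} of a nonnegative matrix is the least $r$ such that its entries can be written as $\operatorname{tr}(X_iY_j)$ with positive semidefinite matrices $X_i,Y_j$ of order $r$. It is unchanged by repeating rows or columns, and it is subadditive over a partition of the columns. We use the factorization theorem (\cite{gouveia}; see also \cite[Theorem 2.4]{pelleriti}) in the following form. Suppose that a set has a description of size $r$, in the sense of Sect.~\ref{gapsec}. Take finitely many affine functions that are nonnegative on the set, and finitely many of its points. Then the matrix of values has psd rank at most $r+1$.

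A finite multiset in $\{-1,1\}^N$ is \emph{$k$-wise uniform} if any $k$ coordinates of a uniformly chosen element are uniformly distributed. The next result is the case $\eta=1/4$ of the bound for shifted Hamming matrices in \cite[Main Theorem 1 and Example 1.2]{pelleriti}, which builds on work of Kothari and Lin \cite{kothari}.

\begin{thm}[\cite{pelleriti}]\label{rank}
There is an absolute constant $c_1>0$ with the following property. Let $d\ge1$, and let $U$ and $V$ be $2d$-wise uniform multisets in $\{-1,1\}^N$ such that $u^Tv\le N/2$ for all $u\in U$ and $v\in V$. Then the matrix $(N/2-u^Tv)_{u\in U,v\in V}$ has psd rank at least $c_1e^{c_1d}$.
\end{thm}

Our sets will only be nearly uniform. Put $\Lambda:=2^{N/200}$ and $d:=\lfloor c_2N\rfloor$. Here the absolute constant $c_2>0$ is so small that at most $\Lambda^{1/10}$ subsets of $[N]$ have size at most $4d$. Write $\chi_S(u):=\prod_{j\in S}u_j$. Call a nonempty set $V\subseteq\{-1,1\}^N$ \emph{balanced} if the average of $\chi_S$ over $V$ has absolute value at most $\Lambda^{-1/4}$ whenever $1\le|S|\le4d$. The following is a standard kind of correction (compare \cite{alon}), in a form that does not enlarge the support.

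\begin{lma}\label{exact}
If $N$ is large, every balanced set $V$ contains the support of a $2d$-wise uniform multiset.
\end{lma}

\begin{proof}
We need the origin to be a rational convex combination of the vectors $(\chi_S(v):1\le|S|\le2d)$, $v\in V$. These vectors are integral, so a real combination suffices. If there is none, then some $f=\sum_{1\le|S|\le2d}f_S\chi_S$ with $\sum|f_S|=1$ is positive on $V$. Then $0<f\le1$ on $V$, and averaging over $V$ gives
$$\Lambda^{-1/4}\ge\E f\ge\E f^2\ge\sum_Sf_S^2-\Lambda^{-1/4}\ge\Lambda^{-1/10}-\Lambda^{-1/4}.$$
This is false for large $N$.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}

Fix $N$ with $C\log n\le N\le cn$, where $C$ is large and $c$ is small. Put
$$\delta:=2\sigma\Lambda2^{-N},\quad M:=\left\lceil\frac{2N}{c_0}\right\rceil,\quad q:=\left\lfloor\frac{\min\{\epsilon,1-\epsilon\}\,n}{50M}\right\rfloor,\quad t:=\frac{c_3N}{\log(en/N)}.$$
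Here $c_3\in(0,1)$ is an absolute constant so small that $(en/t)^t\le\Lambda$. Such a constant exists because $t\log(en/t)\le c_3(2+\log(1/c_3))N$. Thus at most $\Lambda$ subsets of $[n]$ have size at most $t$. By the choice of $C$ and $c$, we have
$$q\ge1,\qquad1\le t\le N,\qquad\Lambda\ge n^{10},\qquad n4^{-N}\le\delta/4,\qquad n^2\delta\le\sigma/8.$$

Without looking at the weights, choose the following pairwise disjoint sets.
\begin{enumerate}
\item[(i)] Among the indices $j\le\epsilon n/5$, choose $G_1,\ldots,G_q$, each a union of eight disjoint \emph{pools} of size $M$.
\item[(ii)] Among the last $\lfloor(1-\epsilon)n/2\rfloor$ indices, choose sets $F_1,\ldots,F_q$ of size $8M$, one more pool $T$ of size $M$, and a set $B$ of size $N$.
\end{enumerate}
By (\ref{nubounds}), all indices in (ii) exceed $\nu$. Let $G:=\bigcup_iG_i$ and $F:=\bigcup_iF_i$. We regard $x\in[0,1]^B$ as a vector in $\R^n$ that vanishes outside $B$, and we write $\bar x:=(2x_j-1:j\in B)\in[-1,1]^N$.

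\begin{lma}\label{props}
With probability at least $1-n^{-3}$, the following hold for $a$, and also with $a$ replaced by any $a'$ such that $\|a'-a\|_\infty\le4^{-N}$.
\begin{enumerate}
\item[(i)] Every pool is $\delta$-dense.
\item[(ii)] There is $\cC\subseteq\{0,1\}^B\setminus\{0\}$ such that $a^Tv\in\sigma\Z+[0,\delta]$ for all $v\in\cC$, and $\{\bar v:v\in\cC\}$ is balanced.
\item[(iii)] The following set has at most $\Lambda^4$ elements:
$$\cS:=\left\{v\in\{0,1\}^B:\dist(a^Tv+a(F'),\sigma\Z)\le n^2\delta\text{ for some }F'\subseteq F\text{ with }|F'|\le t\right\}.$$
\end{enumerate}
\end{lma}

\begin{proof}
Passing from $a$ to $a'$ changes each subset sum, and each difference $a(A')-a(A)/2$ with $A'\subseteq A$, by at most $\delta/4$. We prove each statement for $a$ with this much to spare.

\noindent (i) By Lemma \ref{dense}(i), all pools are $4^{-N}$-dense with probability at least $1-n4^{-N}$.

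\noindent (ii) Let $\cC:=\{v\in\{0,1\}^B\setminus\{0\}:a^Tv\in\sigma\Z+[\delta/4,3\delta/4]\}$. Modulo $\sigma$, the weights are independent and uniform. So $a^Tv$ is uniform modulo $\sigma$ for $v\ne0$, and $\Prob(v\in\cC)=\Lambda2^{-N}$. These events are pairwise independent: for two distinct vectors, some weight occurs in just one of the two sums, and we may condition on all the other weights.

Hence $X_S:=\sum_{v\in\cC}\chi_S(\bar v)$ has variance at most $\Lambda$. Also $\E X_\emptyset\ge\Lambda-1$, and $|\E X_S|\le1$ for $S\neq\emptyset$. By Chebyshev's inequality, with probability at least $1-16\Lambda^{-2/5}$ we have $|X_S-\E X_S|\le\Lambda^{3/4}/4$ for all $|S|\le4d$. Then $|\cC|\ge\Lambda/2$, and $|X_S|\le\Lambda^{3/4}/2$ for $1\le|S|\le4d$, as required.

\noindent (iii) Replace $n^2\delta$ by $2n^2\delta$ in the definition of $\cS$. The enlarged set has expected size at most $1+2^N\Lambda\cdot4n^2\delta/\sigma=1+8n^2\Lambda^2\le\Lambda^3$. So it has more than $\Lambda^4$ elements with probability at most $1/\Lambda$.

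The three failure probabilities sum to at most $n^{-3}$.
\end{proof}

We can now prove Theorem \ref{lower}.

\begin{proof}
With probability at least $1-n^{-2}$, Lemma \ref{props} holds for all $N$ in the range. The rest of the argument uses only its three conclusions and $a\in[1,2]^n$, so it covers $a'$ as well. Let $\cK$ be a relaxation of size $r\le e^{cN}$, and put $D:=2N+M+2$.

\medskip
\noindent\emph{Step 1: solutions with small depth and small slack.}
Let $\tau\in\sigma\Z\cap[0,2N]$, and put $b:=p-\tau-a(T)/2$, so that $0<b\le p$. Let $k$ be largest with $s_k\le b$. Then $k\le\nu$, $0\le b-s_k<2$ and $\nu-k\le s_\nu-s_k\le D$. Since $D\le4M\le2\epsilon n/25$, (\ref{nubounds}) shows that $G\subseteq[k]$. Apply the density of $T$ with the target $b-s_k-4\delta$. This gives $T'\subseteq T$ such that $E_\tau:=[k]\cup T'$ satisfies
\begin{equation}\label{tuned}
3\delta\le p-a(E_\tau)-\tau\le5\delta.
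\end{equation}
The set $E_\tau$ contains $G$ and is disjoint from $B\cup F$. Define
$$\cK_\tau:=\left\{x\in[0,1]^B:\tau\le a^Tx\le\tau+\delta,~\big(h_{\nu+1}+H(D),\one_{E_\tau}+x\big)\in\cK\right\}.$$
This set has a description of size at most $r+2N+2$.

If $x\in[0,1]^B$ and $\tau\le a^Tx\le\tau+\delta$, then by (\ref{tuned}) the slack of $\one_{E_\tau}+x$ lies in $[2\delta,5\delta]$. If $x$ is also integral, then $\one_{E_\tau}+x$ is a point of $\cP$ of depth at most $\nu-k\le D$, and so $x\in\cK_\tau$. Hence the sets $\cK_\tau$ cover $\cC$.

\medskip
\noindent\emph{Step 2: a false point.}
Let
$$\cU:=\left\{u\in\{-1,1\}^N:u^T\bar v\le N/4~~\forall v\in\cS\right\}.$$
By Hoeffding's inequality, the complement of $\cU$ is at most a fraction $\Lambda^4e^{-N/32}\le\Lambda^{-5}$ of the cube. So $\cU$ is balanced. Since $\cC\subseteq\cS$, the matrix $(N/2-u^T\bar v)_{u\in\cU,v\in\cC}$ is nonnegative. By Lemma \ref{exact} and Theorem \ref{rank}, its psd rank is at least $c_1e^{c_1d}$.

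Suppose that $u^T\bar x\le N/2$ for all $u\in\cU$, all $\tau$ and all $x\in\cK_\tau$. Partition the columns according to $\tau$, and apply the factorization theorem to each part. This bounds the psd rank by $(2N/\sigma+1)(r+2N+3)$, which is a contradiction for small $c$. We may therefore fix $\tau$, $u\in\cU$ and $x\in\cK_\tau$ with
\begin{equation}\label{false}
u^T\bar x>N/2.
\end{equation}
Put $z^0:=\one_{E_\tau}+x$.

\medskip
\noindent\emph{Step 3: moving into $\conv(\cP)$.}
For $i\in[q]$, let
$$w^i:=\frac{a(G_i)}{2a(F_i)}\one_{F_i}-\frac12\one_{G_i}.$$
Then $a^Tw^i=0$, and the coefficient of $\one_{F_i}$ is at most $1$. So each of the points $z^0+w^1,\ldots,z^0+w^q$ and $z^1:=z^0+\sum_iw^i$ lies in $[0,1]^n$, has slack at least $2\delta$, and equals $1/2$ on eight pools. By Lemma \ref{round}, they all belong to $\conv(\cP)$. Define
$$z^*:=\frac1q\sum_{i\in[q]}(z^0+w^i)=\left(1-\frac1q\right)z^0+\frac1qz^1.$$
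The first expression shows that $z^*\in\conv(\cP)$. Next, $(h_{\nu+1}+H(D),z^0)\in\cK$ by the choice of $x$, and $(h_{\nu+1}+H(\nu),z^1)\in\conv(\cQ)\subseteq\cK$. So the second expression shows that $(y^*,z^*)\in\cK$ for
$$y^*:=h_{\nu+1}+\left(1-\frac1q\right)H(D)+\frac{H(\nu)}q.$$
As $D=O(N)$ and $q=\Omega(n/N)$, this gives the first bound of the theorem.

\medskip
\noindent\emph{Step 4: the value of $\varphi(z^*)$.}
Let $Z$ be any random element of $\cP$ with mean $z^*$. With probability one, $Z$ equals $1$ on $E_\tau\setminus G$ and $0$ outside $E_\tau\cup B\cup F$, because $z^*$ does. Let $X$ be the restriction of $Z$ to $B$, and let $F':=\{j\in F:Z_j=1\}$.

Let $\mathcal{A}$ be the event that $Z_j=0$ for some $j\in G$, and let $\mathcal{B}$ be the event that the slack of $Z$ exceeds $n^2\delta/2$. The slack of $Z$ is nonnegative and has mean at most $5\delta$, so $\Prob(\mathcal{B})\le10/n^2$. Consider
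$$\Phi:=u^T\bar X+\frac Nt\left(a^TX-\tau-n^2\delta\right).$$
We always have $\Phi\le N+2N^2/t\le3N^2/t$. Since $\E X=x$ and $a^Tx\ge\tau$, (\ref{false}) gives $\E\Phi\ge N/2-Nn^2\delta\ge3N/8$.

Suppose that neither $\mathcal{A}$ nor $\mathcal{B}$ occurs. Then $Z=\one_{E_\tau}+X+\one_{F'}$, and (\ref{tuned}) gives
$$|a^TX+a(F')-\tau|\le n^2\delta.$$
In particular, $\Phi\le u^T\bar X-N|F'|/t$. If $|F'|\le t$, then $X\in\cS$, and so $\Phi\le N/4$ because $u\in\cU$. If $|F'|>t$, then $\Phi\le0$. It follows that
$$\frac{3N}8\le\E\Phi\le\frac N4+\frac{3N^2}t\,\Prob(\mathcal{A}\cup\mathcal{B}).$$
As $t/N\ge1/n$, we conclude that
$$\Prob(\mathcal{A})\ge\frac t{24N}-\frac{10}{n^2}\ge\frac{t}{48N}=\frac{c_3}{48\log(en/N)}.$$
When $\mathcal{A}$ occurs, $\dep(Z)\ge\nu+1-\epsilon n/5\ge\nu/2$ by (\ref{nubounds}). The second bound of the theorem now follows from (\ref{phi}).
\end{proof}

\section{Conclusion}\label{concl}

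The difficulty of the general probabilities case is not confined to the knapsack polytope. For weights satisfying (A) and regular right-hand sides, with high probability, the remaining inequalities need exponential size for any constant gap. For gaps $\gamma\le n^{1/3}$, a single disjunction attains the best possible exponent to within a factor $O(\log^32\gamma)$.

Our lower bound concerns relaxations that are fixed in advance, and the points that witness it lie within $2^{-\Omega(N)}$ of the knapsack hyperplane. It does not limit cutting plane methods that adapt to one objective, nor classes of inequalities that have no small extended formulation.

Three questions remain open. The first is the correct power of $\log2\gamma$ in Theorem \ref{main}. The second is whether the lower bound stays nearly tight for $\gamma>n^{1/3}$. The third is whether an upper bound like that of Theorem \ref{upper} holds for all weights in $[1,2]$, with no randomness.

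\end{document}
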